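# The Price of Consensus at Representation: Optimal Communication for Personalized Federated Learning with Nonlinear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In representation consensus, each client trains its own model and pays a penalty, weighted by $\lambda$, when its features differ from those of a global extractor. Existing guarantees treat this penalty as a generic smooth function and need a number of communication rounds at least linear in $\lambda$. We determine the optimal number of rounds, up to absolute constants, for any number of clients. For large $\lambda$ it grows as $\lambda^{3/4}$ with nonlinear features and stays bounded with linear features. It is also at most $O(\epsilon^{-3})$ at accuracy $\epsilon$, however large the smoothness constant of the penalty. Our algorithm uses only stochastic gradients, and the leading term of its sample complexity is optimal as well. The lower bounds hold for randomized zero-respecting algorithms. The bound on rounds also holds for deterministic algorithms with unrestricted messages.

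## 1 Introduction

Federated learning (FL) trains models on data that remain with $M$ clients. When the clients' distributions differ, a common remedy is to keep one model per client and penalize its parameter distance from a global model (T Dinh et al., 2020). Zhu & Mazumdar (2023) proposed to penalize the distance between representations instead:

$$\min_{u_0,\{u_i,v_i\}}F=\frac1M\sum_{i=1}^MF_i,\qquad F_i=f_i(u_i,v_i)+\frac\lambda2H_i(u_i,u_0),\qquad H_i(u,u')=\|\phi_i(u)-\phi_i(u')\|^2. \tag{1}$$

Client $i$ owns an extractor $u_i$ and a head $v_i$, and the server owns $u_0$. The vector $\phi_i(u)$ stacks the features of the client's $N$ samples, divided by $\sqrt N$.

The main theorem for their algorithm, FedReCo, bounds a weighted squared gradient norm by $O(T^{-1/2})$ after $T$ rounds. Reaching $\epsilon^2$ therefore takes $O(\epsilon^{-4})$ rounds. The general analysis of Chen et al. (2023) lowers this to order $(1+\lambda)\epsilon^{-2}$. Neither result uses the fact that $H_i$ compares one map at two points. This leaves two questions.

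*Q1: Does the form of the penalty allow fewer rounds than a generic smooth coupling?*

*Q2: How many rounds are unavoidable, even with free local computation?*

Let $L$ be the smoothness of the losses, $\Lambda$ that of the penalty, and $B$ the Lipschitz constant of the Jacobian of $\sqrt\lambda\,\phi_i$. Let $\Delta$ bound the initial objective. The answer to both questions is

$$T_*=\frac{\Delta}{\epsilon^2}\min\Big\{\Lambda,\ \sqrt{\Lambda\rho},\ \rho+\frac{B\sqrt\rho\,\Delta}{\epsilon}\Big\},\qquad \rho=L+\min\{\Lambda,B\sqrt\Delta\}. \tag{2}$$

Note that $\Lambda\propto\lambda$ while $B\propto\sqrt\lambda$. We make three contributions.

- We give an algorithm that needs $O(T_*)$ rounds and, to leading order, $O(\rho\Delta\sigma^2/\epsilon^4)$ stochastic gradients of variance $\sigma^2$ per client (Sec. 4 and Theorem 1).
- In the stationarity measure used for FedReCo, we obtain $O(\lambda^{3/4}\epsilon^{-2})$ rounds for large $\lambda$, uniformly in $M$ and in the noise level (Theorem 2).
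- We prove matching lower bounds for every $M\ge2$, on instances of the exact form (1) (Theorem 3).

## 2 Related Works

**Personalized FL.** For the parameter penalty and strongly convex losses, Hanzely et al. (2020) found the optimal communication, which stops growing once $\lambda\ge L$. Pillutla et al. (2022) and Chen et al. (2023) analyze general nonconvex objectives with shared and personal variables. Applied to (1), Theorem 3.11 of the latter gives $O((L+\Lambda)\Delta/\epsilon^2)$ rounds and a leading sample term $O((L+\Lambda)\Delta\sigma^2/\epsilon^4)$. This is the best previous federated guarantee for (1) that we know.

**Least Squares and Weak Convexity.** Small negative curvature permits acceleration (Carmon et al., 2018) and saves samples (Allen-Zhu, 2018). The closest upper bound is due to Marumo et al. (2022). For centralized least squares with exact residuals and Jacobian products, they obtain the counterpart of the entry $\sqrt{\Lambda\rho}$ in (2), up to a logarithm. The exponent $3/4$ is thus implicit in their upper bound. Our result differs in three ways: 1) the third entry of (2), which comes from the consensus structure, is new; 2) we use only noisy gradients, and our round count has no logarithm and no factor of $M$; 3) we prove that (2) is optimal.

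**Algorithmic Tools.** Our inner solver adapts accelerated coordinate descent (Fercoq & Richtárik, 2015; Qu & Richtárik, 2016). Hanzely et al. (2021) used its two-block form in convex personalized FL. Selection among independent runs follows Ghadimi & Lan (2013).

**Lower Bounds.** We use the nonconvex links and resisting oracle of Carmon et al. (2020). We slow the chain with quadratic paths, as in Carmon et al. (2021) and Li et al. (2021), and split their edges among clients, as in Arjevani & Shamir (2015). The noisy oracle is that of Arjevani et al. (2023). The new step is to realize such a chain through a penalty that vanishes at consensus, without creating additional stationary points.

## 3 Motivation and Problem Statement

### 3.1 Curvature of the Representation Penalty

Write $\psi_i=\sqrt\lambda\phi_i$ and $r_i=\psi_i(u_i)-\psi_i(u_0)$, so the penalty is $\frac12\|r_i\|^2$. Its positive curvature can be as large as $\Lambda$. Its negative curvature is at most $B\|r_i\|$, which averages to $O(B\sqrt\Delta)$ over the clients as long as $F=O(\Delta)$. This is the source of $\rho$.

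Next, move $u_i$ and $u_0$ by the same vector. The residual changes at rate at most $B\|u_i-u_0\|$, because the two Jacobians nearly cancel. Our method travels a distance of at most $\Delta/\epsilon$. The curvature that the server sees in such joint moves is therefore of order

$$\hat\Lambda=\min\{\Lambda,\ \rho+B^2\Delta^2/\epsilon^2\}.$$

With $\bar\rho=\min\{\Lambda,\rho\}$, formula (2) reads $T_*\asymp\sqrt{\bar\rho\hat\Lambda}\,\Delta/\epsilon^2$.

### 3.2 Stationarity and Communication Model

Write $\operatorname{avg}=\frac1M\sum_{i=1}^M$. Our main measure is the server's gradient norm plus the mean client gradient norm:

$$\mathcal G=\|\nabla_{u_0}F\|+\operatorname{avg}\|\nabla_{(u_i,v_i)}F_i\|.$$

We also treat the three quantities used for FedReCo,

$$\Gamma_1=\|\nabla_{u_0}F\|^2,\qquad\Gamma_2=\operatorname{avg}\|\nabla_{u_i}F_i\|^2,\qquad\Gamma_3=\operatorname{avg}\|\nabla_{v_i}F_i\|^2.$$

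They satisfy $\mathcal G^2\le2(\Gamma_1+\Gamma_2+\Gamma_3)$.

An algorithm alternates local phases with communication rounds. In a local phase, each client queries its own oracle for $\nabla F_i$ any finite number of times. In a round, the parties may share everything they know. The algorithm is *zero-respecting* if a party's queries and outputs differ from the initial point only in coordinates where it knows of a nonzero oracle answer. Corresponding coordinates of $u_0,\dots,u_M$ count as the same coordinate. FedReCo and our algorithm are zero-respecting.

## 4 FedReTR Algorithm

### 4.1 Algorithm Description

FedReTR (**Fed**erated **Re**presentation consensus with **T**rust **R**egions) works in the coordinates

$$x=(w,y),\qquad w=u_0,\qquad y_i=(u_i-u_0,\ v_i).$$

A step in $w$ moves all extractors together. For a displacement $s=(s_w,s_y)$ with $s_y=(s_1,\dots,s_M)$, put

$$\|s_y\|^2=\operatorname{avg}\|s_i\|^2,\quad\|s\|^2=\|s_w\|^2+\|s_y\|^2,\quad|s_y|=\max_i\|s_i\|,\quad|s|=\max\{\|s_w\|,|s_y|\}.$$

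Gradients and projections refer to $\|\cdot\|$. Thus $\nabla_yF=(\nabla_{(u_i,v_i)}F_i)_i$ and $\nabla_wF=\operatorname{avg}(\nabla_{u_0}F_i+\nabla_{u_i}F_i)$.

The trust region of level $j$ is $\mathcal B_j(x)=\{x':|x'-x|\le\delta_j\}$, with the further constraint $w'=w$ when $j>\hat J$. It is a product of a set for $w$ and a set for $y$, with projections $\Pi_w$ and $\Pi_y$. All parameters are specified in (3).

---
**Algorithm 1** $\mathrm{Ball}(x,j)$, with $\theta=\theta_j$ and $\eta=\eta_j$

Set $x_0=\zeta_0=x$. For $k=0,\dots,K_j-1$:

1. Set $\bar x=(1-\theta)x_k+\theta\zeta_k$.
2. **Clients:** estimate $\nabla_yF(\bar x)$ by $g_y$, using $b_j$ calls each. Set $\zeta^y_{k+1}=\Pi_y(\zeta^y_k-\frac\theta\eta g_y)$.
3. **Server:** if $j\le\hat J$, then with probability $p$ collect an estimate $g_w$ of $\nabla_wF(\bar x)$ from $\lceil b_j/p\rceil$ calls per client, and broadcast $\zeta^w_{k+1}=\Pi_w(\zeta^w_k-\frac\theta{p\eta}g_w)$. In all other cases $\zeta^w_{k+1}=\zeta^w_k$.
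4. Set $x_{k+1}=\bar x+\theta\big(\frac1p(\zeta^w_{k+1}-\zeta^w_k),\ \zeta^y_{k+1}-\zeta^y_k\big)$.

Return $x_{K_j}$.

---
**Algorithm 2** FedReTR, for $\rho<\Lambda$

1. Draw $\tau$ uniformly from $\{0,\dots,n-1\}$. Starting at $x^0$, repeat $x\leftarrow\mathrm{Ball}(x,0)$ a total of $\tau$ times.
2. For $j=1,\dots,J$: with probability $1/2$, set $x\leftarrow\mathrm{Ball}(x,j)$.
3. Run steps 1–2 three times independently. At each result, estimate $\nabla F$ from $1+\lfloor\sigma^2/\epsilon^2\rfloor$ calls per client. Return the result whose estimate has the smallest dual norm $|\cdot|_*$.

---

Step 1 finds a point that is nearly minimal in its trust region. Step 2 turns this into a small gradient by halving the radius repeatedly. When $\rho\ge\Lambda$ there is nothing to accelerate, and FedReTR runs standard randomized block SGD instead (Appendix A.1).

### 4.2 Computation and Communication

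With a shared random seed, each client can track $w$ between broadcasts. Apart from the final selection, communication occurs only when step 3 of Algorithm 1 collects a gradient. Each client then sends one vector of the size of the extractor, and heads are never sent. The method needs no function values or Jacobians.

## 5 Convergence Analysis

**Assumption 1** (Smoothness). Each $f_i$ is $L$-smooth and each $\frac12H_i$ is $L_H$-smooth, jointly in their arguments. The Jacobian of $\phi_i$ is $\beta$-Lipschitz in operator norm. We set $\Lambda=\lambda L_H$ and $B=\beta\sqrt\lambda$.

**Assumption 2** (Bounded variance). Each call returns, with fresh randomness, an unbiased estimate of $\nabla F_i$ with variance at most $\sigma^2$.

**Assumption 3** (Initial value). The losses are nonnegative and $F(x^0)\le\Delta$.

The first two assumptions follow from those made for FedReCo. In the notation of that paper, take

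$$L=\max\{L_{f_u},L_{f_v}\}+\max\{L_{f_{uv}},L_{f_{vu}}\},\quad L_H=\tfrac12(L_{H_u}+L_{H_{uu}}),\quad\sigma^2=2\sigma_u^2+\sigma_v^2+\tfrac34\lambda^2\sigma_H^2.$$

A finite $\beta$ exists automatically. As a function of $u$, the difference $\frac12H_i(u,w)-\frac12H_i(u,w')$ equals $\langle\phi_i(u),\phi_i(w')-\phi_i(w)\rangle$ plus a constant, so this inner product is $2L_H$-smooth. Finitely many vectors $\phi_i(w')-\phi_i(w)$ span all directions in which $\phi_i$ varies.

Assumption 3 is an addition: our $\Delta$ bounds $F(x^0)$ rather than $F(x^0)-\inf F$. We assume nothing about heterogeneity.

The parameters are

$$\begin{gathered}n=\Big\lceil\frac{\rho\Delta}{200\epsilon^2}\Big\rceil,\quad p=\sqrt{\hat\Lambda/\Lambda},\quad J=\lfloor\log_2(\Lambda/\rho)\rfloor,\quad\hat J=\lfloor\log_2(\hat\Lambda/\rho)\rfloor,\\ \delta_j=2^{-j}\epsilon/\rho,\quad\epsilon_j=\epsilon\max\{2^{-j/2},(J+1)^{-1}\},\quad\eta_j=\epsilon_j/\delta_j,\\ \theta_j=\sqrt{\eta_j/(12\Lambda)},\quad K_j=\lceil2(j+1)/\theta_j\rceil,\quad b_j=1+\lfloor\theta_j\sigma^2/\epsilon_j^2\rfloor.\end{gathered}\tag{3}$$

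In the theorems, the algorithm is run with $\epsilon$ divided by an absolute constant. All hidden constants are absolute.

**Theorem 1** (Convergence of FedReTR). *Let Assumptions 1–3 hold, let all extractors start at the same point, and let $\epsilon^2\le\min\{L,\Lambda\}\Delta$. FedReTR returns a point with $\mathbb E\mathcal G^2\le\epsilon^2$. In expectation it uses $O(T_*)$ rounds and*

$$O\Big(\frac{\rho\Delta\sigma^2}{\epsilon^4}+\frac{(\rho+\sqrt{\Lambda\rho})\Delta}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}\log^4\big(2+\tfrac\Lambda\rho\big)\Big)\tag{4}$$

*calls per client.*

**Theorem 2** (Squared measures). *Let Assumptions 1–3 hold and $\epsilon^2\le\min\{L,\Lambda\}\Delta$, with arbitrary initialization. With suitably shaped trust regions, FedReTR attains each of the following.*

*(a) $\mathbb E[\Gamma_1+\min\{1,\rho/\Lambda\}\Gamma_2+\Gamma_3]\le\epsilon^2$, with $O(\min\{\Lambda,\sqrt{\Lambda\rho}\}\Delta/\epsilon^2)$ expected rounds and (4) expected calls per client.*

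*(b) $\mathbb E[\Gamma_1+\Gamma_2+\Gamma_3]\le\epsilon^2$, with the same bounds after $\rho$ is replaced by $L+\min\{\Lambda,B\sqrt{M\Delta}\}$.*

The FedReCo theorem gives $\Gamma_2$ a weight of order $1/(L+\Lambda)$. Part (a) therefore controls its measure, up to a factor independent of $\lambda$ and $M$. For large $\lambda$ we need $O(\lambda^{3/4}\epsilon^{-2})$ rounds with noisy gradients, whereas the FedReCo bound needs order $\lambda\epsilon^{-2}$ even with exact ones. Part (b) uses the measure of Chen et al. (2023). For a common $\Delta$, its round count is never worse than theirs in order, and for fixed $M$ it is better by a factor of order $\lambda^{1/4}$.

**Theorem 3** (Optimality). *There is an absolute $c>0$ with the following property. Let $M\ge2$, $L,L_H,\lambda,\Delta>0$, $\beta,\sigma\ge0$ and $\epsilon^2\le c\min\{L,\Lambda\}\Delta$. Consider a possibly randomized zero-respecting algorithm that attains $\mathbb E\mathcal G^2\le\epsilon^2$ on every instance of Theorem 1 with these parameters.*

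*(a) On some instance with exact gradients, it uses $\Omega(T_*)$ expected rounds.*

*(b) On some instance, it uses $\Omega(\rho\Delta\sigma^2/\epsilon^4)$ expected calls per client on average.*

*Part (a) also holds for every deterministic algorithm whose number of calls is bounded independently of the dimension.*

Up to constants, this range of $\epsilon$ is the whole range in which communication is needed. The initial point has $\mathcal G^2\le2L\Delta$, and purely local descent keeps $\Gamma_1\le2\Lambda\Delta$. The proofs are in Appendices A and B.

## 6 Conclusions

Formula (2) is the communication complexity of representation consensus for the algorithms covered by Theorem 3. Strong consensus on nonlinear features costs order $\lambda^{3/4}$ rounds. This is less than generic smoothness suggests, but unlike the cost for linear features it never saturates. We have not proved the lower bound for randomized algorithms that are not zero-respecting. The exact complexity in the squared measures is also open. For the unweighted sum and $\hat\Lambda=\Lambda$, our upper and lower bounds on rounds differ by a factor of at most $O(M^{1/4})$.

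## A Proof of FedReTR Convergence

### A.1 Proof Outline of Theorem 1

We state three lemmas, derive the theorem, and then prove the lemmas. The letter $C$ denotes absolute constants. After rescaling $\epsilon$, we may assume $\epsilon^2\le\rho\Delta/200$, and it suffices to prove $\mathbb E\mathcal G^2\le C\epsilon^2$.

**The case $\rho\ge\Lambda$.** Work in the original coordinates, with batches of size $b=1+\lfloor\sigma^2/\epsilon^2\rfloor$. With probability $\Lambda/(L+2\Lambda)$, take an SGD step in $u_0$ with step size $1/\Lambda$. Otherwise take one in every $(u_i,v_i)$ with step size $1/(L+\Lambda)$. By smoothness, the expected decrease of $F$ is at least

$$\frac{\Gamma_1+\Gamma_2+\Gamma_3-2\sigma^2/b}{2(L+2\Lambda)}.$$

A uniformly random iterate among the first $\lceil(L+2\Lambda)\Delta/\epsilon^2\rceil$ thus has $\mathbb E[\Gamma_1+\Gamma_2+\Gamma_3]\le4\epsilon^2$. The expected number of server steps is $O(\Lambda\Delta/\epsilon^2)=O(T_*)$, and (4) holds because $L+2\Lambda\le3\rho$.

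**The case $\rho<\Lambda$.** Now $\rho=L+B\sqrt\Delta$. Define

$$\varrho(x)=3\rho\,(1+F(x)/\Delta),\qquad\operatorname{gap}_j(x)=F(x)-\min_{\mathcal B_j(x)}F.$$

**Lemma 1.** *$F$ is $6\Lambda$-smooth in $\|\cdot\|$. If $|x-x^0|\le\Delta/\epsilon$, then for all $s$,*

$$-\varrho(x)|s|^2\le F(x+s)-F(x)-\langle\nabla F(x),s\rangle\le\varrho(x)|s|^2+3\hat\Lambda\|s_w\|^2+3\Lambda\|s_y\|^2.\tag{5}$$

**Lemma 2.** *Suppose (5) holds at every point of $\mathcal B_j(x)$. Then $x^+=\mathrm{Ball}(x,j)$ lies in $\mathcal B_j(x)$, and*

$$\mathbb EF(x^+)-\min_{\mathcal B_j(x)}F\le e^{-j-1}\operatorname{gap}_j(x)+202\,\epsilon_j\delta_j(1+F(x)/\Delta).$$

**Lemma 3.** *For $j\ge1$ and $x^+\in\mathcal B_j(x)$,*

$$\operatorname{gap}_j(x)+\operatorname{gap}_j(x^+)\le\operatorname{gap}_{j-1}(x)+F(x^+)-\min_{\mathcal B_j(x)}F.$$

*Distance and objective value.* All trust regions lie within distance $(n+1)\delta_0\le3\Delta/(200\epsilon)$ of $x^0$, so Lemma 2 always applies. By that lemma, a call at level $j$ multiplies $\mathbb E[\Delta+F]$ by at most $1+202\epsilon_j\delta_j/\Delta$. The products $\epsilon_j\delta_j$ sum to at most $3\Delta/200$ over a run. Hence $\mathbb EF\le C\Delta$ before and after every call.

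*Gaps.* Let $x_{(j)}$ be the point after level $j$, and put $\gamma_j=\mathbb E\operatorname{gap}_j(x_{(j)})/\delta_j$. A call at level $0$ decreases $\mathbb EF$ by at least $(1-e^{-1})\mathbb E\operatorname{gap}_0-C\epsilon\delta_0$. Telescoping over $n$ calls gives

$$\gamma_0\le C\big(\Delta/(n\delta_0)+\epsilon\big)\le C\epsilon.$$

For $j\ge1$, the fair coin averages the two gaps on the left of Lemma 3. Since $\delta_{j-1}=2\delta_j$ and $\operatorname{gap}_j\le\operatorname{gap}_{j-1}$, Lemma 2 gives

$$\gamma_j\le(1+e^{-j-1})\gamma_{j-1}+C\epsilon_j.$$

As $\sum_j\epsilon_j\le C\epsilon$, we get $\gamma_j\le C\epsilon$ for all $j\le J$.

*Gradients.* Let $\hat x=x_{(J)}$. A steepest step of length $\delta_J$ in $y$ gives, by smoothness,

$$\delta_J|\nabla_yF(\hat x)|_*\le\operatorname{gap}_J(\hat x)+3\Lambda\delta_J^2.$$

Since $\Lambda\delta_J\le2\epsilon$, we have $\mathbb E|\nabla_yF(\hat x)|_*\le C\epsilon$.

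Now put $x'=x_{(\hat J)}$ and $\delta=\delta_{\hat J}$. The points $\hat x$ and $x'$ have the same $w$, and $|\hat x-x'|\le\delta$. A step of length $\delta$ in $w$ from $\hat x$ therefore stays in $\mathcal B_{\hat J}(x')$. By (5),

$$\delta\|\nabla_wF(\hat x)\|\le\operatorname{gap}_{\hat J}(x')+F(\hat x)-F(x')+(\varrho(\hat x)+3\hat\Lambda)\delta^2.$$

Lemma 2 gives $\mathbb E[F(\hat x)-F(x')]\le C\sum_{j>\hat J}\epsilon_j\delta_j\le C\epsilon\delta$. Also $\mathbb E\varrho(\hat x)\le C\rho$ and $\rho\delta\le\hat\Lambda\delta\le2\epsilon$. So $Z=|\nabla F(\hat x)|_*=\|\nabla_wF(\hat x)\|+|\nabla_yF(\hat x)|_*$ has mean at most $C\epsilon$.

*Selection.* For three independent copies of $Z$, Markov's inequality gives $\Pr(\min Z>tC\epsilon)\le t^{-3}$. Hence $\mathbb E\min Z^2\le3C^2\epsilon^2$. Each estimate of $Z$ in step 3 has mean squared error $O(\epsilon^2)$, and the selected value exceeds the minimum by at most twice the largest error. The selected point thus has $\mathbb EZ^2\le C\epsilon^2$. Finally $\mathcal G\le2Z$, because $|\nabla_yF|_*=\operatorname{avg}\|\nabla_{(u_i,v_i)}F_i\|$ and $\nabla_{u_0}F=\nabla_wF-\operatorname{avg}\nabla_{u_i}F_i$.

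*Cost.* From (3), $\rho2^{j/2}\le\eta_j\le\rho2^j$. Therefore

$$K_j\le3(j+1)/\theta_j\le C(j+1)2^{-j/4}\sqrt{\Lambda/\rho}.$$

A run uses at most $p(nK_0+\sum_{j\ge1}K_j)\le Cn\sqrt{\hat\Lambda/\rho}=O(T_*)$ expected rounds. A call at level $j$ uses at most $3K_jb_j\le3K_j+9(j+1)\sigma^2/\epsilon_j^2$ expected oracle calls per client. Summing over $n$ calls at level $0$ and one at each later level gives (4). ∎

### A.2 Proof of Lemma 1

Write $s_i=(s_z,s_v)$. Each $F_i$ is $2\Lambda$-smooth in $(u_0,u_i,v_i)$, and $\|(s_w,s_w+s_z,s_v)\|^2\le3(\|s_w\|^2+\|s_i\|^2)$. This proves $6\Lambda$-smoothness, and with it the upper bound in (5) when $\hat\Lambda=\Lambda$.

Let $d_i=r_i(x+s)-r_i(x)$. The first-order remainder of $\frac12\|r_i\|^2$ is exactly

$$\langle r_i(x),\,d_i-Dr_i(x)s\rangle+\tfrac12\|d_i\|^2,\qquad\text{where }\ \|d_i-Dr_i(x)s\|\le\tfrac B2\big(\|s_w+s_z\|^2+\|s_w\|^2\big).\tag{6}$$

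Adding the loss, the remainder of $F_i$ differs from $\frac12\|d_i\|^2$ by at most

$$\big(L+\tfrac32B\|r_i(x)\|\big)\big(\|s_w\|^2+\|s_i\|^2\big).\tag{7}$$

The losses are nonnegative, so $\operatorname{avg}\|r_i\|\le\sqrt{2F}$. The average of (7) is then at most $(2L+3B\sqrt{2F(x)})|s|^2\le\varrho(x)|s|^2$. This proves the lower bound.

For the remaining upper bound, move first in $w$ and then in $y_i$. During the first move, the derivative of $r_i$ is a difference of Jacobians at two points that are $\|u_i-u_0\|\le\Delta/\epsilon$ apart. For the second move, $\psi_i$ is $\sqrt\Lambda$-Lipschitz, because the $\Lambda$-smooth penalty and its gradient vanish at consensus. Hence

$$\tfrac12\|d_i\|^2\le(B\Delta/\epsilon)^2\|s_w\|^2+\Lambda\|s_i\|^2,$$

which gives (5) when $\hat\Lambda<\Lambda$. ∎

### A.3 Proof of Lemma 2

Drop the index $j$ and suppose first that $j\le\hat J$. By (3),

$$\theta\le p,\qquad\rho\le\eta,\qquad\eta\delta^2=\epsilon_j\delta_j\le\Delta/200.$$

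*Feasibility.* The iterate $x_k^y$ is a convex combination of $\zeta_0^y,\dots,\zeta_k^y$. For $w$, induction gives $x_k^w=\frac\theta p\zeta^w_k+(1-\frac\theta p)m_k$, where $m_0=x_0^w$ and $m_{k+1}=(1-\theta)m_k+\theta\zeta_k^w$. So all iterates lie in $\mathcal B_j(x)$.

*One step.* Let $x^*$ minimize $F$ on $\mathcal B_j(x)$, and let $E_k=F(x_k)-F(x^*)\ge0$. For the analysis, draw $g_w$ regardless of the coin. Let $\hat\zeta$ be the result of both projected updates, and put $d=\hat\zeta-\zeta_k$ and $\|d\|_p^2=p\|d_w\|^2+\|d_y\|^2$.

Averaged over the coin, $s=x_{k+1}-\bar x$ has mean $\theta d$, and $|s|^2$ has mean at most $4\theta^2\delta^2(1/p+1)\le8\theta\delta^2$. Since $\hat\Lambda=p^2\Lambda$ and $3\Lambda\theta^2=\eta/4$, the upper bound in (5) gives

$$\mathbb E_{\rm coin}F(x_{k+1})\le F(\bar x)+\theta\langle\nabla F(\bar x),d\rangle+\tfrac\eta4\|d\|_p^2+8\theta\varrho(\bar x)\delta^2.$$

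Apply the lower bound in (5) from $\bar x$ to $x_k$ and to $x^*$, with weights $1-\theta$ and $\theta$. As $|x_k-\bar x|\le2\theta\delta$ and $|x^*-\bar x|\le2\delta$,

$$F(\bar x)+\theta\langle\nabla F(\bar x),x^*-\zeta_k\rangle\le(1-\theta)F(x_k)+\theta F(x^*)+8\theta\varrho(\bar x)\delta^2.$$

Together these yield

$$\mathbb E_{\rm coin}E_{k+1}\le(1-\theta)E_k+\theta\langle\nabla F(\bar x),\hat\zeta-x^*\rangle+\tfrac\eta4\|d\|_p^2+16\theta\varrho(\bar x)\delta^2.\tag{8}$$

Let $g=(g_w,g_y)$ and $\xi=g-\nabla F(\bar x)$. Optimality of the projections and Young's inequality give

$$\theta\langle g,\hat\zeta-x^*\rangle\le\tfrac\eta2\big(\|\zeta_k-x^*\|_p^2-\|\hat\zeta-x^*\|_p^2-\|d\|_p^2\big),$$

$$-\theta\langle\xi,\hat\zeta-x^*\rangle\le-\theta\langle\xi,\zeta_k-x^*\rangle+\tfrac\eta4\|d\|_p^2+\tfrac{\theta^2}\eta\big(\|\xi_w\|^2/p+\|\xi_y\|^2\big).$$

In the second line, the first term has mean zero and the last has mean at most $3\theta^2\sigma^2/(\eta b)\le3\theta\eta\delta^2$. In the first line, $\|\zeta_k-x^*\|_p^2-\|\hat\zeta-x^*\|_p^2$ has mean $V_k-V_{k+1}$, where $V_k=\mathbb E\|\zeta_k-x^*\|^2\le8\delta^2$.

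It remains to bound $\varrho(\bar x)$. Because $F$ is nonnegative and $6\Lambda$-smooth,

$$F(\bar x)\le2F(x_k)+6\Lambda\|\bar x-x_k\|^2\le2F(x_k)+4\eta\delta^2\le2F(x_k)+\Delta.$$

Using $F(x_k)\le F(x)+E_k$, we get $16\varrho(\bar x)\delta^2\le96\eta\delta^2(1+F(x)/\Delta)+E_k/2$. Substituting into (8),

$$\mathbb EE_{k+1}\le(1-\tfrac\theta2)\mathbb EE_k+\tfrac\eta2(V_k-V_{k+1})+99\,\theta\eta\delta^2(1+F(x)/\Delta).$$

*Summation.* Unroll this recursion. The weights $(1-\theta/2)^{K-1-k}$ increase in $k$ and are at most $1$, so by summation by parts the $V_k$ terms contribute at most $4\eta\delta^2$. The last terms contribute at most $198\eta\delta^2(1+F(x)/\Delta)$. Finally $(1-\theta/2)^K\le e^{-j-1}$.

If $j>\hat J$, all $w$-terms are absent, and the same argument needs only $\theta\le1$. ∎

### A.4 Proof of Lemma 3

We have $\mathcal B_j(x^+)\subseteq\mathcal B_{j-1}(x)$, so $\operatorname{gap}_j(x^+)\le F(x^+)-\min_{\mathcal B_{j-1}(x)}F$. Add the definition of $\operatorname{gap}_j(x)$. ∎

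### A.5 Proof of Theorem 2

If the relevant $\rho$ is at least $\Lambda$, block SGD proves both parts. Otherwise set $\hat\Lambda=\Lambda$. Then $p=1$, and the upper bound in (5) holds everywhere by smoothness. Every inner step is now a round, so the clients can also exchange the scalar norms needed to project onto an ellipsoid.

Beyond Lemma 1, the proof of $\mathbb E|\nabla F|_*^2\le C\epsilon^2$ used only that $|s_y|$ is a norm with $|s_y|\ge\|s_y\|$. It therefore suffices to choose this norm and check the lower bound in (5).

For (a), use the unshifted coordinates $y_i=(u_i,v_i)$ and

$$|s_y|^2=\operatorname{avg}\big(\tfrac\Lambda\rho\|s_{u_i}\|^2+\|s_{v_i}\|^2\big),\qquad\text{so that}\qquad|\nabla_yF|_*^2=\tfrac\rho\Lambda\Gamma_2+\Gamma_3.$$

By (6) and smoothness, the remainder of the penalty is at least

$$-\tfrac12\min\{\Lambda,B\|r_i\|\}\big(\|s_{u_i}\|^2+\|s_w\|^2\big)\ge-\tfrac\Lambda2\|s_{u_i}\|^2-\tfrac B2\|r_i\|\|s_w\|^2.$$

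The remainder of $F$ is thus at least $-\frac12(L+\rho+B\sqrt{2F})|s|^2\ge-\varrho|s|^2$.

For (b), keep the shifted coordinates and take $|s_y|=\|s_y\|$. Since $\max_i\|r_i\|\le\sqrt{2MF}$, (7) gives the lower bound with $B\sqrt M$ in place of $B$. Here $\Gamma_1+\Gamma_2+\Gamma_3\le2|\nabla F|_*^2$. ∎

## B Proof of the Lower Bounds

### B.1 Proof Outline of Theorem 3(a)

The obstacle is that a penalty of the form (1) disappears when a client copies the server. We prevent this with *gates*. These are coordinates in which the loss pulls the clients away from the server, and which switch certain features on for the clients and off for the server.

Auxiliary notation in this appendix is independent of Appendix A. Let $A$ be a large absolute constant. Constants $C$ do not depend on $A$, and constants $C_A$ may. Fix integers $1\le m\le\sqrt n$, and put $R=An$ and $\kappa=Am^2$. An extractor is $u=(a,b)\in\mathbb R^3\times\mathbb R^d$ with $d\ge4mn$. The losses ignore the heads, and $x^0=0$.

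**Chain.** Split the first $4mn$ coordinates of $b$ into $n$ blocks of length $4m$. Let $P_j(b)$ and $Q_j(b)$ be the sums of the first $m$ and the last $m$ coordinates of block $j$, divided by $\sqrt m$. Put $Q_0\equiv1$.

Fix smooth nondecreasing $\Psi,\Phi:\mathbb R\to[0,1]$. We require $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, $\Phi'>0$ on $[-3,3]$, and $\Phi'=0$ outside $[-4,4]$. Define

$$\ell(q,p)=\Psi(-q)\Phi(-p)-\Psi(q)\Phi(p),\qquad G(b)=2n+\sum_{j=1}^n\ell(Q_{j-1}(b),P_j(b)).$$

Then $n\le G\le3n$, $G$ is $C$-smooth, and each block of $\nabla G$ has norm at most $C$. Each partial derivative of $\ell$ is nonpositive and vanishes when its own variable exceeds $4$. Moreover,

$$\partial_p\ell(q,p)\le-c_0<0\qquad\text{if }|q|\ge1\text{ and }|p|\le3.\tag{9}$$

Let $b^*$ equal $4/\sqrt m$ on all blocks and zero elsewhere. Then $\|b^*\|=8\sqrt n$ and $P_j(b^*)=Q_j(b^*)=4$, so

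$$\langle\nabla G(b),b-b^*\rangle\ge0\quad\text{for all }b.\tag{10}$$

**Springs.** Let $D_ib$ list the differences $b(k+1)-b(k)$ for which $k\equiv i\pmod2$ and $k,k+1$ lie in the same block. Define

$$S(b)=\begin{cases}b,&\|b\|\le R,\\(2R-R^2/\|b\|)\,b/\|b\|,&\|b\|>R,\end{cases}\qquad W(b)=\sqrt{n+\|S(b)\|^2}.$$

The instance has three components: the chain, soft springs and stiff springs,

$$g_{i1}=\sqrt{2(G+W/A)},\qquad g_{i2}=D_iS,\qquad g_{i3}=\sqrt\kappa\,D_iS.$$

**Gates.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Let $\alpha_i=6$ for odd $i$, and $\alpha_i=-6\lceil M/2\rceil/\lfloor M/2\rfloor$ for even $i$. Thus $\operatorname{avg}\alpha_i=0$ and $6\le|\alpha_i|\le12$.

Each component is declared *gated* or *direct*, with the same choice for components 2 and 3. Set

$$f_i=\frac{\|a-\alpha_iR\mathbf 1\|^2+\|b\|^2}{2R}+\frac12\sum_{l\text{ direct}}\|g_{il}(b)\|^2,$$

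$$\psi_i=\Big(\frac a{\sqrt R},\ \sqrt{A\kappa}\,b,\ \big(\chi(a(l)/R)\,g_{il}(b)\big)_{l\text{ gated}}\Big).$$

For gated $l$, put $\chi_{il}=\chi(a_i(l)/R)$ for $i=0,\dots,M$. For direct $l$, put $\chi_{0l}=0$ and $\chi_{il}=1$ for $i\ge1$. With $r_{il}=\chi_{il}g_{il}(b_i)-\chi_{0l}g_{il}(b_0)$, both cases give

$$F_i=\frac{\|a_i-\alpha_iR\mathbf 1\|^2+\|a_i-a_0\|^2+\|b_i\|^2}{2R}+\frac{A\kappa}2\|b_i-b_0\|^2+\frac12\sum_{l=1}^3\|r_{il}\|^2.\tag{11}$$

**Lemma 4.** *The function $F_i-\frac{A\kappa}2\|b_i-b_0\|^2$ is $C\kappa$-smooth. Let $I_1$ and $I_2$ indicate that components 1 and 2 are gated. The instance satisfies Assumptions 1 and 3 with $(\Delta,\Lambda,L,B)$ equal to*

$$C_A\Big(n,\quad m^2,\quad\tfrac1n+(1-I_1)+(1-I_2)m^2,\quad\tfrac{I_1}{\sqrt n}+\tfrac{I_2m}n\Big).$$

**Lemma 5.** *After fewer than $mn$ rounds, the output of a zero-respecting algorithm has $Q_n(b_0)=0$. For a deterministic algorithm as in Theorem 3, this holds in a large enough dimension after a suitable rotation of $b$.*

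**Lemma 6.** *For a suitable absolute $A$ there are absolute $c_1,n_0>0$ such that, if $n\ge n_0$, every point with $Q_n(b_0)=0$ has $\mathcal G>c_1$.*

We now scale the instance. Replace $f_i$ by $\mu s^2f_i(\cdot/s)$ and $\psi_i$ by $\sqrt\mu\,s\,\psi_i(\cdot/s)$. This multiplies $L$ and $\Lambda$ by $\mu$, $B$ by $\sqrt\mu/s$, $\Delta$ by $\mu s^2$, and $\mathcal G$ by $\mu s$. For a small absolute $c_2$, choose

$$\mu=c_2\bar\rho,\qquad s=\frac{2\epsilon}{c_1\mu},\qquad n=\Big\lfloor\frac\Delta{C_A\mu s^2}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{\min\{n,\hat\Lambda/\bar\rho\}}\Big\rfloor.$$

If $c$ in Theorem 3 is small enough, then $n\ge n_0$ and $n\asymp\mu\Delta/\epsilon^2$. The initial value is at most $\Delta$. Up to absolute factors independent of $c_2$, the scaled instance has constants

$$\Lambda'=c_2\hat\Lambda,\qquad L'=\frac{\epsilon^2}\Delta+(1-I_1)\mu+(1-I_2)\mu m^2,\qquad B'=I_1\frac\mu{\sqrt\Delta}+I_2\sqrt{c_2\hat\Lambda}\,\frac\epsilon\Delta.$$

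We choose the gated components as follows, using $\bar\rho\le L+B\sqrt\Delta$ and $\hat\Lambda\le\bar\rho+B^2\Delta^2/\epsilon^2$.

- Component 1 is direct if $L\ge\bar\rho/2$. Otherwise it is gated, and $B\sqrt\Delta\ge\bar\rho/2$.
- The springs are gated if $B^2\Delta^2/\epsilon^2\ge\bar\rho$, and then $\hat\Lambda\le2B^2\Delta^2/\epsilon^2$. Otherwise they are direct. In that case $m=1$ and $B\sqrt\Delta<\epsilon\sqrt{\bar\rho/\Delta}\le\bar\rho/2$, so $L\ge\bar\rho/2$.

In every case the constants are within the prescribed $\Lambda,L,B$ once $c_2$, and then $c$, are small.

Finally, either $\bar\rho=\Lambda=\hat\Lambda$ or $\bar\rho\ge B\sqrt\Delta$. Hence $\hat\Lambda/\bar\rho\le1+\bar\rho\Delta/\epsilon^2=O(n)$, and

$$mn\asymp\sqrt{\bar\rho\hat\Lambda}\,\Delta/\epsilon^2\asymp T_*.$$

By Lemmas 5 and 6, an execution with fewer than $mn$ rounds ends with $\mathcal G>2\epsilon$. If $\mathbb E\mathcal G^2\le\epsilon^2$, this has probability at most $1/4$. The expected number of rounds is therefore at least $\frac34mn$. ∎

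### B.2 Proof of Lemma 4

Say that a map has bounds $(k_0,k_1,k_2)$ if its norm is at most $k_0$, it is $k_1$-Lipschitz, and its Jacobian is $k_2$-Lipschitz. For such a map $h$, the product rule shows that $\frac12\|h(u)\|^2$ and $\frac12\|h(u)-h(u')\|^2$ are $C(k_1^2+k_0k_2)$-smooth.

The map $S$ has bounds $C(R,1,1/R)$. So $g_{i2}$ and $g_{i3}$, with or without the gate factor, have bounds $C\sqrt\kappa\,(R,1,1/R)$.

The function $G+W/A$ takes values in $[n,6n]$, is $C$-smooth, and has gradient norm at most $C\sqrt n$. So $g_{i1}$, with or without the gate factor, has bounds $C(\sqrt n,1,1/\sqrt n)$.

The other features are linear and the other loss terms are quadratic. Lastly, $F(0)\le CR$. ∎

### B.3 Proof of Lemma 5

Let $e_1,\dots,e_{4mn}$ be the coordinate vectors of the blocks, and let $V_k$ be the orthogonal complement of $\{e_l:l>k\}$. Suppose that $k$ lies among the middle $2m$ coordinates of block $j$, that $i\not\equiv k\pmod2$, and that $b_i,b_0\in V_k$.

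Then $Q_j,\dots,Q_n$ vanish at both points, so all later links vanish in a neighborhood. The matrix $D_i$ has no edge $(k,k+1)$. The maps $S$ and $W$ are radial. Consequently both $b$-gradients of $F_i$ lie in $V_k$, and the whole oracle answer is independent of $\{e_l:l>k\}$.

Split the middle coordinates of all blocks into $mn$ consecutive pairs, and let $(k,k+1)$ be pair number $t$. If all known vectors lie in $V_k$ when phase $t$ begins, clients of one parity stay in $V_k$ and the others stay in $V_{k+1}$. By induction, $Q_n(b_0)=0$ after at most $mn$ phases.

For a deterministic algorithm, choose the orthonormal vectors $e_l$ adaptively, each orthogonal to all earlier queries. In phase $t$, fix those up to $e_k$ and run the clients with $i\not\equiv k$. Then fix $e_{k+1}$ and run the others. At the end, choose the remaining vectors orthogonal to all queries and to the output. A large enough $d$ permits these choices, and the independence shown above makes all answers consistent with the final instance. ∎

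### B.4 Proof of Lemma 6

Call gate $l$ *separated* if $\chi_{0l}=0$ and $\chi_{il}=1$ for at least $9M/10$ clients. These then include at least $M/5$ clients of each parity. Direct components are separated by definition.

**Lemma 7.** *There is $c_3>0$, independent of $A$, such that gate $l$ is separated whenever $\mathcal G\le1/20$ and*

$$\operatorname{avg}\|r_{il}\|\big(\|g_{il}(b_i)\|+\|g_{il}(b_0)\|\big)\le c_3R.\tag{12}$$

*Proof.* Put $t_i=a_i(l)/R$. Differentiating (11) in the gate coordinates gives, for small $c_3$,

$$\operatorname{avg}|2t_i-\alpha_i-t_0|\le\tfrac1{10},\qquad|t_0-\operatorname{avg}t_i|\le\tfrac1{10}.$$

Since $\operatorname{avg}\alpha_i=0$, these imply $|t_0|\le3/10$, so $\chi_{0l}=0$. A client with $|t_i|<2$ has $|2t_i-\alpha_i-t_0|\ge1$. At most $M/10$ clients can satisfy this. ∎

Suppose now that $\mathcal G\le c_1$ and $Q_n(b_0)=0$. We derive a contradiction, choosing $A$ large, then $\gamma=13c_1$ small, then $n_0$ large.

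**Step 1: best responses.** By Lemma 4, $F_i$ is $3A\kappa$-smooth and is $\frac{A\kappa}2$-strongly convex in $b_i$. Replace each $b_i$, $i\ge1$, by its minimizer. This changes $\nabla F_i$ by at most $6\|\nabla_{b_i}F_i\|$, so the new point has $\mathcal G\le\gamma$. The clients' $b$-gradients now vanish. Hence the derivative of $F$ along any displacement $X=(X_0,\dots,X_M)$ of $(b_0,\dots,b_M)$ satisfies

$$|\partial_XF|\le\gamma\|X_0\|.\tag{13}$$

For $l=1$, the left side of (12) is at most $Cn\le c_3R$, so gate 1 is separated. Component 1 therefore contributes $\omega_i(G+W/A)(b_i)$ to $F_i$, where $\omega_i=\chi_{i1}^2$. At $b_i=b_0$, the gradient $\nabla_{b_i}F_i$ has norm at most $C(\kappa\|b_0\|+\sqrt n)$. Strong convexity then gives

$$\|b_i-b_0\|\le\tfrac12(\|b_0\|+\sqrt n).\tag{14}$$

**Step 2: $S$ is the identity at all $b_i$.** Suppose $\|b_0\|\ge R/2$. By (14), $\|b_i\|\ge\|b_0\|/4\ge R/8$. Take $X_i=Y(b_i)$, where $Y(b)=\max\{1,2\|b\|/R-1\}\,b$.

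The field $Y$ is monotone, and $DS(b)Y(b)=S(b)$. So the coupling term, both springs and $W$ have nonnegative derivatives along $X$. By (10), $\langle\nabla G(b),b\rangle\ge-Cn$. Thus

$$\partial_XF\ge\operatorname{avg}\|X_i\|\Big(\frac{\|b_i\|}R-\frac{Cn}{\|b_i\|}\Big)\ge\frac1{16}\operatorname{avg}\|X_i\|\ge\frac{\|X_0\|}C,$$

contradicting (13). Hence $\|b_0\|<R/2$, and (14) gives $\|b_i\|<R$ for all $i$.

**Step 3: the springs hold little energy.** Put

$$\mathcal E=\operatorname{avg}\big(A\kappa\|b_i-b_0\|^2+\|r_{i2}\|^2+\|r_{i3}\|^2\big)$$

and take $X_i=b_i-b^*$. Since $D_ib^*=0$, the coupling and the springs contribute exactly $\mathcal E$ to $\partial_XF$. The contribution of $G$ is nonnegative by (10). Convexity of $\sqrt{n+\|b\|^2}$ gives $\langle\nabla W(b_i),X_i\rangle\ge\|b_i\|-9\sqrt n$. Also $\langle b_i,X_i\rangle\ge-16n$. So (13) yields

$$A\mathcal E+\operatorname{avg}\omega_i\|b_i\|\le9\sqrt n+16+A\gamma(\|b_0\|+8\sqrt n).$$

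By (14), $\operatorname{avg}\omega_i\|b_i\|\ge0.45\|b_0\|-\sqrt n/2$. With $A\gamma\le1/4$, we obtain

$$\mathcal E\le C\sqrt n,\qquad\|b_i\|\le C\sqrt n\quad(i=0,\dots,M).\tag{15}$$

**Step 4: the spring gates are separated.** For $l=2$, the left side of (12) is at most $Cn$ by (15), so gate 2 is separated. A client with $\chi_{i2}=1$ then has

$$\|D_ib_0\|^2\le2\|r_{i2}\|^2+4\|b_i-b_0\|^2.$$

Averaging over such clients of each parity gives $\|D_1b_0\|^2+\|D_2b_0\|^2\le C\mathcal E$. It follows that $\operatorname{avg}\|D_ib_i\|^2\le C\mathcal E$ as well. By Cauchy–Schwarz, the left side of (12) for $l=3$ is at most

$$\sqrt{\mathcal E}\cdot C\sqrt{\kappa\mathcal E}\le C\sqrt A\,m\sqrt n\le C\sqrt A\,n\le c_3R.$$

Here we used $m\le\sqrt n$. So gate 3 is separated too.

**Step 5: every block is nearly constant.** Let $\mathbf 1_j$ be the positive unit vector that is constant on block $j$ and zero elsewhere, and let $t_j=\langle b_0,\mathbf 1_j\rangle$. Let $X_{ij}$ be the restriction of $b_i$ to block $j$, minus $t_j\mathbf 1_j$. Put

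$$Z_j=\|X_{0j}\|+\operatorname{avg}\|X_{ij}\|,\qquad\mathcal E_j=\operatorname{avg}\big(A\kappa\|X_{ij}-X_{0j}\|^2+\kappa\chi_{i3}^2\|D_iX_{ij}\|^2\big).$$

Along $(X_{ij})_i$, the coupling and the springs contribute at least $\mathcal E_j$. Every other term has gradient norm at most $C$ on block $j$. So (13) gives $\mathcal E_j\le CZ_j$.

Conversely, $X_{0j}$ has mean zero on a path of $4m$ vertices. Averaging as in Step 4,

$$\|X_{0j}\|^2\le16m^2\big(\|D_1X_{0j}\|^2+\|D_2X_{0j}\|^2\big)\le Cm^2\mathcal E_j/\kappa=C\mathcal E_j/A.$$

Hence $Z_j^2\le C\mathcal E_j/A$. The two bounds give $Z_j\le C/A$.

**Step 6: the first unfinished block.** Both $P_j(b_i)$ and $Q_j(b_i)$ lie within $\|X_{ij}\|$ of $t_j/2$. Since $Q_n(b_0)=0$, there is a first $j$ with $|t_j|<4$. By Step 5 and Markov's inequality, at least $9M/10$ clients have $|P_j(b_i)|\le3$ and $|Q_{j-1}(b_i)|\ge1$. At least $4M/5$ clients also have $\omega_i=1$.

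Take $X_i=\mathbf 1_j$ for every $i$. The coupling and the springs contribute zero. The contribution of $G$ is nonpositive for every client, and by (9) it is at most $-c_0/2$ for those $4M/5$ clients. Since $\operatorname{avg}|\langle b_i,\mathbf 1_j\rangle|\le5$, the terms $W/A$ and $\|b_i\|^2/(2R)$ contribute at most $C/\sqrt n$. Therefore

$$\partial_XF\le-\tfrac25c_0+C/\sqrt n<-\gamma,$$

contradicting (13). ∎

### B.5 Proof of Theorem 3(b)

Give each client its own $n$ coordinates of $b$. Let $G_i$ be the chain on these coordinates, with $P_j=Q_j$ equal to the $j$-th of them.

- If $L\ge\rho/2$, take $f_i=G_i$ and $\psi_i=0$.
- Otherwise $\rho\le2\min\{\Lambda,B\sqrt\Delta\}$. Use one gate, with $f_i=(a-\alpha_iR)^2/(2R)$ and $\psi_i=\big(a/\sqrt R,\ \chi(a/R)\sqrt{2G_i(b)}\big)$.

In both cases, $\mathcal G\le1/20$ implies $\nabla_{b_i}F_i=\nabla G_i(b_i)$ for at least $9M/10$ clients. In the gated case this follows from the proof of Lemma 7. If the last coordinate of such a client's chain is zero, then by (9) the first coordinate of magnitude below $1$ has derivative at most $-c_0$. After decreasing $c_1$, we conclude that $\mathcal G\le c_1$ requires at least $M/2$ chains to have a nonzero last coordinate.

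Scale as in B.1, now with $\mu=c_2\rho$. The bounds in B.2 show that the instance is admissible, with $n\asymp\rho\Delta/\epsilon^2$. Every partial derivative of $F_i$ in a chain coordinate has magnitude $O(\epsilon)$.

At a query of client $i$, let $j$ be the last index of its chain that is nonzero in $b_i$ or $b_0$, with $j=0$ if there is none. Derivatives beyond index $j+1$ vanish. The oracle multiplies the two derivatives at index $j+1$ by $\xi/\pi$, where $\xi\sim\mathrm{Bernoulli}(\pi)$, and returns all others exactly. It is unbiased, and its variance is at most $\sigma^2$ for $\pi=\min\{1,C_A\epsilon^2/\sigma^2\}$.

For a zero-respecting algorithm, each call reveals at most one new chain coordinate, and does so with conditional probability at most $\pi$. If $\mathbb E\mathcal G^2\le\epsilon^2$, then at least $Mn/2$ coordinates are revealed with probability at least $3/4$. The expected total number of calls is therefore at least

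$$\frac{3Mn}{8\pi}=\Omega\Big(\frac{M\rho\Delta\sigma^2}{\epsilon^4}\Big).\qquad∎$$
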